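# The Price of Being Compatible with Many Circuits: From a Few Cuts to Fully Factorized Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Products of circuits are tractable when the operands decompose their variables in the same way. A model that has to be combined with several circuits must therefore admit several decompositions. We determine what this demands of the function it encodes. Our main theorem says that a function of rank at most $r$ across each of $k$ bipartitions is a sum of $2^{(2k\log r)^{O(1)}}$ functions that factorize across all $k$ of them at once. The direct bound is doubly exponential in $k$. We then characterize, up to quasi-polynomial size, when small circuits on given vtrees imply a small circuit on another vtree, or a small omni-compatible circuit. The lower bounds are unconditional. On $n$ variables, $\Theta(\log n/\log\log n)$ vtrees are necessary and sufficient to force omni-compatibility.

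## 1 Introduction

Expected predictions, cross entropies and divergences all require multiplying two models. Vergari et al. (2021) organized these queries around one sufficient condition, *compatibility*. They also singled out the *omni-compatible* circuits, which can be multiplied with every decomposable circuit, and observed that these are mixtures of fully factorized functions. Their paper closes by proposing circuits designed to serve several queries at once.

Compatibility is a property of a computational graph, and one function can have many graphs. A user may keep one circuit for each structure she needs. This raises the question: *which functions can be compatible with several given structures, and what else are they then compatible with?*

Consider a function of $n=2^k$ variables, indexed by binary strings. Suppose that for each $j$ it has a small structured circuit whose root splits the variables by their $j$-th digit. These root splits are only $\log n$ of the $2^{n-1}$ bipartitions. We show that they already force the function to be a mixture of quasi-polynomially many fully factorized functions.

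Our contributions are as follows. (1) We prove a simultaneous factorization theorem for an arbitrary function and an arbitrary family of bipartitions (Thm. 3.1). (2) We show that one covering number governs which compatibility requirements imply which others, with unconditional lower bounds (Tab. 1). (3) We locate the number of structures at which depth stops helping beyond a quasi-polynomial factor (Cor. 4.4).

## 2 Circuit Representations

We identify finite-valued variables $X_1,\dots,X_n$ with $[n]$, where $n\ge2$. Logarithms are to base 2.

**Definition 2.1 (Circuit).** A circuit is a computational graph of univariate input functions, sums with real weights, and binary products. Its size is its number of edges. It is *smooth* if the inputs of each sum depend on the same variables, and *decomposable* if the inputs of each product depend on disjoint variables. It is *deterministic* if the inputs of each sum have disjoint supports.

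**Definition 2.2 (Vtree).** A vtree is a rooted binary tree with leaves $[n]$. Its *cuts* are the leaf sets of its nodes. A smooth circuit *respects* the vtree if each product splits its variables as some node does.

Circuits respecting one vtree are compatible. A *mixture with $R$ terms* is a sum of $R$ products of real univariate functions. It is omni-compatible.

**Definition 2.3 (Rank and cells).** For $A\subseteq[n]$, the *flattening* of $f$ is the matrix $(f(x_A,x_{A^c}))$. We write $V_A$ for its column space and $\mathrm{rk}_A(f)$ for its rank. A cut *separates* two variables if it contains exactly one of them. The *cells* of a family of cuts are the classes of variables that no cut in the family separates.

The following link is standard (Grasedyck, 2010; Martens and Medabalimi, 2014).

**Proposition 2.4.** If $f$ has a circuit of size $s$ respecting $T$, it has rank at most $s$ across each cut of $T$. Conversely, if these ranks are at most $r$, then $f$ has such a circuit of size $O(nr^3)$.

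## 3 From a Few Cuts…

A function of rank $r$ across one cut is a sum of $r$ terms that factorize across it. Given several cuts, we want terms that work for all of them.

**Theorem 3.1 (Simultaneous factorization).** There is an absolute constant $C$ with the following property. Let $f$ have rank at most $r$ across each of the cuts $A_1,\dots,A_k$, where $r\ge2$ and $k\ge1$. Then:

**(a)** Every union of cells $Y$ satisfies $\mathrm{rk}_Y(f)\le 2^{192\,k^5\log^3r}$.

**(b)** $f$ is a sum of at most $2^{(2k\log r)^C}$ products of real functions of the individual cells.

Neither bound depends on the number of variables or their domains. Expanding in a basis for each of the up to $2^k$ cells gives only $r^{k2^k}$ terms. On the other hand, $r^k$ terms can be necessary. To see this, take $k$ equality constraints on disjoint pairs of $r$-valued variables, with the $j$-th pair separated only by $A_j$. So (b) is optimal up to the value of $C$.

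We outline the proof here and give it in full in Secs. B and C.

### 3.1 Reaching every cut

Suppose some cut has large rank. Then we can find many variables whose joint binary settings give linearly independent slices of $f$. We give each of these variables weight $-1$. The chain rule for entropy distributes the opposite total over the remaining variables. The resulting vector $w$ satisfies $|w(A)|\le\log\mathrm{rk}_A(f)$ for *every* cut $A$.

Parities of the given cuts have small rank, so all Fourier coefficients of $w$ are small. Parseval's identity then limits the number of entries equal to $-1$. This proves (a).

### 3.2 Reaching a mixture

For (b), we look for linear combinations of slices of $f$ that have small tensor rank. We work with power series and aim for a slice that factorizes modulo a power of the parameter. Interpolation then bounds the tensor rank of its coefficients.

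Small rank lets us copy a few reference variables onto other variables. The copies generate a commutative algebra, in which we find an approximate point. That point decouples the references from the rest of the function. A potential argument spreads the decoupling to a large set of variables, and we recurse.

## 4 …to Implied Compatibility

**Definition 4.1 (Separation number).** Let $\mathcal T$ be a list of $m$ vtrees. For a set $\mathcal P$ of pairs of variables, let $\tau(\mathcal P)$ be the least number of cuts of these vtrees that together separate all pairs in $\mathcal P$. We write $\tau(\mathcal T)$ when $\mathcal P$ consists of all pairs. For a target vtree $T$, we write $\tau(\mathcal T\to T)$ for the maximum of $\tau(\mathcal P_Y)$ over cuts $Y$ of $T$, where $\mathcal P_Y$ consists of the pairs separated by $Y$.

**Table 1.** *Size of a function that has circuits of size $s$ on all vtrees of $\mathcal T$.* The lower bounds hold already for some $s=O(m^2n^5)$.

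| Target | Parameter $\tau$ | Upper bound | Worst-case lower bound |
|---|---|---|---|
| Circuit respecting $T$ | $\tau(\mathcal T\to T)$ | $n\,2^{O(\tau^5\log^3s)}$ | $2^{\Omega(\tau/\log n)}$ |
| Mixture (number of terms) | $\tau(\mathcal T)$ | $2^{(2\tau\log s)^C}$ | $2^{\Omega(\tau/\log n)}$ |

**Theorem 4.2 (Hardness).** The lower bounds in Tab. 1 hold for every $\mathcal T$ and $T$. They are witnessed by Boolean functions whose circuits on $\mathcal T$ are deterministic and have nonnegative weights.

**Theorem 4.3 (Tractability).** The upper bounds in Tab. 1 hold for every $\mathcal T$, $T$ and function.

**Which requirements imply which.** Let $m$ be at most quasi-polynomial in $n$. Then quasi-polynomial size on $\mathcal T$ implies quasi-polynomial size on $T$ if and only if $\tau(\mathcal T\to T)$ is polylogarithmic. The same holds for mixtures and $\tau(\mathcal T)$. Whenever the implication fails, a conjunction of equalities between pairs of variables shows it.

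**How many structures are too many.** The characterization yields a threshold.

**Corollary 4.4.** Any $m$ vtrees have $\tau(\mathcal T)\ge m(n^{1/m}-1)$, and some explicit $m$ vtrees have $\tau(\mathcal T)\le m(\lceil n^{1/m}\rceil-1)$. Hence polynomial size on suitably chosen $m$ vtrees forces a quasi-polynomial mixture if and only if $m=\Omega(\log n/\log\log n)$.

**Random architectures.** Random sum-product networks (Peharz et al., 2019) mix circuits on independently drawn balanced vtrees. With $3\lceil\log n\rceil$ such vtrees, the root cuts separate all pairs with probability at least $1-1/n$. Any function with polynomial-size circuits on these vtrees is then a quasi-polynomial mixture, even if it is chosen after they are drawn.

**Products.** A mixture with $R$ terms can be multiplied with any smooth and decomposable circuit $p$ in size $O(R|p|)$ (Vergari et al., 2021). So compatibility with the few vtrees above gives quasi-polynomial circuits for products with all small decomposable circuits.

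## 5 Discussion and conclusions

For one source vtree, restructuring was studied by Zhang et al. (2025), whose constructions also preserve nonnegative weights. Wang et al. (2024) give further sufficient conditions for tractable products. Our upper bounds combine several representations of one function, none of which need suffice alone.

Florido-Llinàs et al. (2024) study tensors with small rank across *every* bipartition. They obtain product decompositions under translation invariance or genericity. Ramya and Tengse (2022) ask related questions for algebraic branching programs. For forms of degree $d$ and border Waring rank $r$, Shpilka (2025) bounds the Waring rank by $d\,r^{O(\sqrt r)}$. Thm. 3.1 assumes no symmetry and needs only $\lceil\log n\rceil$ bipartitions, the fewest that separate all variables.

For two cuts, rank inequalities are due to Cadney et al. (2014), including our Lemma A.1, and to Song et al. (2023). Razborov (1992) proved an analogue of Thm. 3.1(a) for submodular measures, but the logarithm of rank is not submodular. Sec. B is related to rank concentration (Forbes et al., 2014) and to the imbalance method of Raz (2009). Lemma A.3 is of Briançon–Skoda type and uses the birational method of Lipman and Teissier (1981). The dimension counts in Lemmas C.2 and C.4 are modeled on the Ore condition and on Eakin and Sathaye (1976).

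Our results bound sizes, and we do not give an efficient algorithm for finding the mixture. Negative weights are necessary: the indicator of even parity has rank at most two across every cut, but needs $2^{n-1}$ nonnegative terms. Whether Thm. 3.1(a) holds with the bound $r^{O(k)}$ remains open.

## A Useful Sub-Routines

### A.1 Ranks

*Proof of Prop. 2.4.* For a proper cut $A$ of $T$, the output is a linear combination of the units with scope $A$, with coefficients depending only on $A^c$. There are at most $s$ such units. Conversely, sibling cuts satisfy $V_{A\cup A'}\subseteq V_A\otimes V_{A'}$. So a basis at a node is computed from bases at its children with $O(r^3)$ edges. ∎

**Lemma A.1.** Both $\mathrm{rk}_{A\cap A'}(f)$ and $\mathrm{rk}_{A\cup A'}(f)$ are at most $\mathrm{rk}_A(f)\,\mathrm{rk}_{A'}(f)$.

*Proof.* Choose $\mathrm{rk}_A(f)$ assignments to $A^c$ whose slices span $V_A$. Fixing $A\setminus A'$ in these slices gives functions spanning $V_{A\cap A'}$. Those coming from one slice share their assignment to $A'\setminus A$. They therefore lie in the image of $V_{A'}$ under one restriction map. Taking complements gives the claim for unions. ∎

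### A.2 Arrays of power series

Let $\mathbb K=\bigcup_e\mathbb C((t^{1/e}))$ and $\mathcal O=\mathbb C[[t]]$. For an array $u$ over $\mathbb K$, let $v(u)$ be the least order in $t$ of an entry. The array is *integral* if $v(u)\ge0$, and has *level* $e$ if its entries lie in $\mathbb C((t^{1/e}))$. We write $u\equiv u'\pmod{t^\theta}$ for $v(u-u')\ge\theta$.

A *contraction onto $A$* applies a linear functional to the indices outside $A$. It has *cost* $c$ if the functional has valuation at least $-c$, and is *integral* if it has cost $0$. Contractions do not increase the maximum rank across cuts.

Let $M$ be a matrix of level $e$ with finitely many rows and valuations bounded below. If its Smith form has diagonal valuations $\sigma_i$, put
$$\lambda_\theta(M)=\sum_i\max(\theta-\sigma_i,0).$$
For integer $\theta$, the number $e\lambda_\theta(M)$ is the complex codimension of $\{a:v(aM)\ge\theta\}$ among integral row vectors of level $e$. If $M$ is integral, it is also the complex dimension of the column module modulo $t^\theta$. Passing to a submatrix does not increase $\lambda_\theta$.

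**Lemma A.2.** Suppose each row is deleted with probability at most $\delta$. Then the expected value of $\lambda_\theta$ is at least $(1-\delta)\lambda_\theta(M)$. The same holds for columns.

*Proof.* Run Gaussian elimination, always pivoting on an entry of least valuation. Invertible integral column operations make the pivot rows triangular, with diagonal valuations $\sigma_i$. Any subset of these rows therefore has $\lambda_\theta$ at least the sum of its own terms $\max(\theta-\sigma_i,0)$. Take expectations. Columns are symmetric. ∎

### A.3 Approximate points of an algebra

We use two published facts.

1. Complex varieties have resolutions of singularities, and $R\pi_*\mathcal O_{Y'}=\mathcal O_Y$ for a proper birational map $\pi:Y'\to Y$ of smooth varieties (Hironaka, 1964).
2. A nonzero ideal of $\mathbb C[Z_1,\dots,Z_d]$ generated in degree at most $\kappa$ vanishes to order at most $\kappa^d$ along each prime divisor of its normalized blow-up (Ein and Lazarsfeld, 1999, applied to $\mathbb P^d$).

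**Lemma A.3.** Let $\mathcal A$ be a commutative $\mathbb C$-algebra of dimension $a$. Let $z_1,\dots,z_d,\varphi_0,\dots,\varphi_d\in\mathcal A$, with $d\ge1$ and $\varphi_0\cdots\varphi_d\ne0$. Then there are an index $j$, an integer $e\le(2^da)^{2d}$, series $\zeta_i\in\mathbb C[[\epsilon]]$ and a linear map $\mu:\mathcal A\to\mathbb C[[\epsilon]]/(\epsilon^e)$ such that
$$\mu(z_ix)=\zeta_i\,\mu(x)\ \text{ for all } i,x,\qquad\mu(\varphi_j)\ne0.$$

*Proof.* Let $\mathcal K$ be the Koszul complex of the elements $Z_i-z_i$ on $\mathcal A[Z]$. It is a free $\mathbb C[Z]$-resolution of $\mathcal A$, of length $d$ and total rank $2^da$. The algebra acts on it, and $z_i$ is homotopic to $Z_i$.

Let $\mathfrak a$ be the product of all nonzero ideals of minors of the differentials. It is generated in degree at most $(2^da)^2$. Pull $\mathcal K$ back to the normalized blow-up $Y'$ of $\mathfrak a$.

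On $Y'$ each of these ideals is invertible. Hence each differential is locally diagonalizable: one entry generates the ideal of entries, so we can pivot on it and repeat. The complex is generically exact, so its homology sheaves are the torsion parts of the cokernels. Locally they are sums of modules $\mathcal O_{Y'}/(\delta)$, where $\delta$ divides a generator of $\mathfrak a\mathcal O_{Y'}$.

Some $\varphi_j$ acts nontrivially on these sheaves. Otherwise each factor would push the complex one step down its truncation filtration, and the product of the $d+1$ factors would vanish in the derived category. Pull back to a resolution of $Y'$ and push forward. By Fact 1 and the projection formula, the product would act as zero on $H_0(\mathcal K)=\mathcal A$, a contradiction.

A matrix entry of this action on an affine open set $U$ is a linear map $\mu_0:\mathcal A\to\mathcal O_{Y'}(U)/(\delta)$. We choose it with $\mu_0(\varphi_j)\ne0$, and it satisfies $\mu_0(z_ix)=Z_i\mu_0(x)$. By normality, a lift of $\mu_0(\varphi_j)$ has smaller order than $\delta$ along some prime divisor. Restrict to a formal arc transverse to that divisor at a general point. This gives $\mu$, with $e$ the order of $\delta$. Fact 2 bounds $e$. ∎

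## B From a Few Cuts to Every Cut

*Proof of Thm. 3.1(a).* Assume $f\neq0$, and put $\ell(A)=\log\mathrm{rk}_A(f)$ and $L=\log r$. Merge each cell into one variable. There are now at most $2^k$ variables, labeled by distinct strings $c\in\{0,1\}^k$ that record membership in the $A_j$. By Lemma A.1, each variable has rank at most $r^k$. After a change of basis, we may assume that it takes at most $r^k$ values.

**Parity cuts.** Lemma A.1 gives $\ell(A\triangle A')\le2\ell(A)+2\ell(A')$. For $z\in\{0,1\}^k$, let $A_z=\{c:z\cdot c\text{ is odd}\}$. A balanced tree of symmetric differences gives
$$\ell(A_z)\le4^{\lceil\log k\rceil}L\le4k^2L.\tag{1}$$

**Free sets are small.** Call a set $B$ *free* if one can choose two values for each of its variables so that the $2^{|B|}$ resulting slices of $f$ are linearly independent. Let $B$ be free, and let $W$ be the span of these slices. They are functions of $Z=B^c$.

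Order assignments lexicographically. The *leading position* of a nonzero function is the first assignment where it is nonzero. A space of dimension $N$ has exactly $N$ leading positions. Let $\mathbf y$ be uniform on those of $W$, so that its entropy is $H(\mathbf y)=|B|$.

Fix any cut $A$, and write $f=\sum_ig_i(x_A)g_i'(x_{A^c})$ with $2^{\ell(A)}$ terms. Let $U$ be spanned by the $g_i$ with $A\cap B$ set to the chosen values in all ways. Then $\dim U\le2^{\ell(A)+|A\cap B|}$.

Take a function in $W$ with leading position $y$, and fix $Z\setminus A$ according to $y$. The result lies in $U$ and has leading position $y_{Z\cap A}$. Hence
$$H(\mathbf y_{Z\cap A})\le\ell(A)+|A\cap B|.\tag{2}$$

Put $w_c=-1$ for $c\in B$, and $w_c=H(\mathbf y_c\mid\mathbf y_{c'},\,c'<c)$ for $c\in Z$. By the chain rule, $\sum_cw_c=0$. Conditioning reduces entropy, so (2) gives $w(A):=\sum_{c\in A}w_c\le\ell(A)$. Applying this to $A^c$ as well gives $|w(A)|\le\ell(A)$. By Parseval's identity and (1),
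$$|B|\le\sum_cw_c^2=\mathbb E_z\Big(\sum_c(-1)^{z\cdot c}w_c\Big)^2=4\,\mathbb E_z\,w(A_z)^2\le64k^4L^2.\tag{3}$$

**Small free sets give small ranks.** Call $x_Y$ *standard* if its row in the flattening along $Y$ is not spanned by earlier rows. There are $\mathrm{rk}_Y(f)$ standard assignments. The restriction of a standard assignment to $B\subseteq Y$ is standard, because a dependence among rows for $B$ survives fixing $Y\setminus B$.

Natarajan's lemma (1989) states the following. If $\mathcal F\subseteq[q]^N$ has more than $N^dq^{2d}$ elements, its projection to some $d+1$ coordinates contains a product of two-element sets. For the family of standard assignments, such coordinates form a free set. So (3) yields
$$\ell(Y)\le64k^4L^2(k+2kL)\le192k^5L^3.\qquad∎$$

## C From Every Cut to a Mixture

The *tensor rank* of a complex array is the least number of complex product arrays that sum to it.

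**Theorem C.1.** Let $f$ be a complex array with $n$ indices and rank at most $\rho$ across every cut, where $\rho\ge2$. Then its tensor rank is at most $2^{(2\log\rho)^{O(1)}\log^2(2n)}$.

*Proof of Thm. 3.1(b).* Apply Thm. C.1 to the $n\le2^k$ cells, with $\rho$ from part (a). A complex product $\bigotimes_j(a_j+\mathrm ib_j)$ is a value of the degree-$n$ polynomial $z\mapsto\bigotimes_j(a_j+zb_j)$. By interpolation, its real part is a sum of $n+1$ real products. ∎

For the rest of this section, put $h=4\lceil\log\rho\rceil+h_0$, where $h_0$ is a large absolute constant. We write $\mathrm{poly}(h)$ for quantities bounded by fixed polynomials in $h$.

### C.1 Copying variables

Let $W$ be an array with $N$ binary indices and some further indices. For $E\subseteq[N]$, put $y_E=\prod_{q\in E}y_q$, and let $W(y_E)$ be the slice with ones exactly on $E$. Extend this linearly to multilinear polynomials. Let $F_J$ be the module of multilinear polynomials over $\mathcal O$ in the variables $y_q$, $q\in J$. In this section $m=(h+1)(h+3)$.

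**Lemma C.2.** There are $N,P=\mathrm{poly}(h)$ such that the following holds. Let $W$ have level $1$ and all ranks at most $2^h$. Let $\theta\ge1$ be an integer, and suppose that $v(W(1))=0$ and $v(W(y_E))\ge\theta|E|$ for all $E$. Let $\mathcal B$ contain at least a tenth of the $h$-subsets of $[N]$.

Then there are $B\in\mathcal B$, disjoint sets $E,J_1,\dots,J_m\subseteq[N]\setminus B$, polynomials $x_{i,a}\in F_{J_i}$ for $a\in\{0\}\cup B$, and an integer $\Lambda\le P\theta$ such that
$$v\Big(W\big(y_E\textstyle\prod_ix_{i,0}\big)\Big)<\Lambda-m\theta,\tag{4}$$
$$W\Big(y_{E\cup C}\,(x_{i,0}y_q-x_{i,q})\textstyle\prod_{j\ne i}x_{j,a_j}\Big)\equiv0\pmod{t^\Lambda}\tag{5}$$
for all $i$, $q\in B$, $C\subseteq B\setminus\{q\}$ and $a_j\in\{0\}\cup B$.

*Proof.* Set
$$\gamma=2^{-1/(2m)},\quad\eta=\frac1{30hm},\quad Q=4m\lceil\log(64m^22^h)\rceil,\quad D_s=2m(Q-s)+1,\quad D=D_0.$$
Write $N'=N-hQ$ and $\delta=\eta^{-1}\big(\frac{mD}{b+1}+\frac{m(D+b)}{N'-b}\big)$. Choose $b$ and then $N$, both polynomial in $h$, so that
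$$20h\delta+\frac{hb}{N'}\le\frac1{2Q},\qquad\frac{h^2Q}N\le\frac1{20},\qquad N'\ge2mb.$$

A *system at stage $s$* consists of a set $Y\subseteq[N]$ of size $N-hs$ and submodules $L^J_\alpha\subseteq F_J$, for all $b$-sets $J\subseteq Y$ and integers $\alpha\le D_s$. It is *admissible* if
$$v(W(y_Ea_1\cdots a_m))\ge\theta\textstyle\sum_i\alpha_i$$
whenever $E,J_1,\dots,J_m\subseteq Y$ are disjoint and $a_i\in L^{J_i}_{\alpha_i}$. Define
$$Z_J=\sum_{\alpha\le D_s}\gamma^\alpha\operatorname{codim}_{\mathbb C}L^J_\alpha.$$

Suppose the lemma fails for $P=m(D+2)$. For each $s\le Q$, we construct an admissible system with
$$Z_J\le16m^22^h\theta\,\gamma^{s/2}\quad\text{for all but a fraction }s/(2Q)\text{ of the sets }J.\tag{6}$$

This is impossible for $s=Q$. Half of the sets would have $\operatorname{codim}L^J_1<\theta$, and hence $t^{\theta-1}\in L^J_1$. Averaging over $2m$ random disjoint sets gives $m$ disjoint sets of this kind. Admissibility would then give $m(\theta-1)\ge m\theta$.

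**Stage 0.** Let $K_J$ consist of the $a\in F_J$ with $W(ay_E)=0$ for all $E$ disjoint from $J$. The quotient $F_J/K_J$ is free of rank at most $2^h$. Take $L^J_\alpha=F_J$ for $\alpha\le0$, and $L^J_\alpha=K_J+t^{\theta\alpha}F_J$ otherwise. This system is admissible, and (6) follows from $\sum_{\alpha\ge1}\alpha\gamma^\alpha\le16m^2$.

**Making a system maximal.** Consider stage $s<Q$. A *context* for $G\subseteq Y$ consists of disjoint $E,J_2,\dots,J_m\subseteq Y\setminus G$, integers $\alpha_i\le D_s$, and $a_i\in L^{J_i}_{\alpha_i}$. Form a matrix $M_G$ whose rows are the monomials $a$ in $G$. Its columns are indexed by a context and a value of the further indices. Its entries are those of
$$t^{-\theta(\alpha_2+\dots+\alpha_m)}\,W(y_E\,a\,a_2\cdots a_m).$$
Put $I^G_\alpha=\{a\in F_G:v(aM_G)\ge\theta\alpha\}$.

Admissibility says that $L^J_\alpha\subseteq I^J_\alpha$. Replace $L^J_\alpha$ by $I^J_\alpha$, one set $J$ at a time. This preserves admissibility and (6). Later replacements can only shrink $I^J_\alpha$, and it must still contain $L^J_\alpha$. So in the end $L^J_\alpha=I^J_\alpha$ for all $J$.

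**Adding one variable changes little.** Write $Z(M)=\sum_{\alpha\le D_s}\gamma^\alpha\lambda_{\theta\alpha}(M)$, so that $Z_J=Z(M_J)$. For $q\in Y\setminus J$, let $G=J\cup\{q\}$. Let $M_{J,q}$ be the common submatrix of $M_J$ and $M_G$, with rows in $J$ and contexts avoiding $G$. Call $(J,q)$ *regular* if
$$Z(M_{J,q})\ge(1-\eta)\max\{Z(M_J),Z(M_G)\}.$$

Rows of degree at least $mD$ vanish modulo $t^{\theta D}$, and so do columns with $|E|\ge mD$. We may ignore both. For fixed $G$, a random $q\in G$ deletes each remaining row with probability at most $mD/(b+1)$. For fixed $J$, a random $q\notin J$ deletes each remaining column with probability at most $m(D+b)/(N'-b)$. By Lemma A.2 and Markov's inequality, at most a fraction $\delta$ of the pairs is irregular.

At least a twentieth of the $h$-subsets of $Y$ lie in $\mathcal B$. So we can choose $B\in\mathcal B$ inside $Y$ such that all but a fraction $20h\delta$ of the sets $J\subseteq Y\setminus B$ are regular with every $q\in B$.

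**The next system.** On $Y\setminus B$, for $\alpha+1\le D_{s+1}$, define
$$\widetilde L^J_{\alpha+1}=\{x\in L^J_\alpha:\ xy_q\in L^J_\alpha+I^{J\cup\{q\}}_{\alpha+2m}\ \text{ for all }q\in B\}.$$

Multiplication by $y_q$ maps $L^J_\alpha$ into $I^G_\alpha$, since $q$ can be added to the set $E$ of a context. So the condition for one $q$ increases the codimension by at most
$$\dim\frac{I^G_\alpha}{L^J_\alpha+I^G_{\alpha+2m}}\le\dim\frac{F_G}{F_J+I^G_{\alpha+2m}}+\dim\frac{F_J\cap I^G_\alpha}{L^J_\alpha}.$$
The right side equals
$$\big[\lambda_{\theta(\alpha+2m)}(M_G)-\lambda_{\theta(\alpha+2m)}(M_{J,q})\big]+\big[\lambda_{\theta\alpha}(M_J)-\lambda_{\theta\alpha}(M_{J,q})\big].$$
Sum with weights $\gamma^\alpha$, and use $\gamma^{-2m}=2$. For a regular pair, the sum is at most $2\eta Z(M_G)+\eta Z_J\le5\eta Z_J$. If $J$ is regular with every $q\in B$, we obtain
$$\widetilde Z_J\le\gamma(1+5h\eta)Z_J\le\gamma^{1/2}Z_J.$$
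Conditioning on $J\cap B=\emptyset$ raises the old exceptional fraction by at most $hb/N'$. Thus (6) holds at stage $s+1$.

Finally, suppose the new system is not admissible. Then there are disjoint $E,J_1,\dots,J_m$ and $x_{i,0}\in\widetilde L^{J_i}_{\alpha_i+1}$ satisfying (4), with $\Lambda=\theta(\sum_i\alpha_i+2m)\le P\theta$. Choose $x_{i,q}\in L^{J_i}_{\alpha_i}$ with $x_{i,0}y_q-x_{i,q}\in I^{J_i\cup\{q\}}_{\alpha_i+2m}$. This gives (5), contrary to our supposition. ∎

### C.2 Decoupling the references

**Lemma C.3.** After enlarging $P=\mathrm{poly}(h)$, the following holds. Let $W$ have $N$ binary indices and further indices $X_1,\dots,X_{h+3}$. Suppose it has level $e$, valuation $0$, and all ranks at most $2^h$. Let $\theta\ge1$ be an integer.

For more than nine tenths of the $h$-sets $B\subseteq[N]$, there are $g$ and a contraction $w$ of $W$ onto $B\cup\{X_g\}$, of cost $P\theta$, with
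$$w\equiv\Big(\bigotimes_{q\in B}\xi_q\Big)\otimes u\pmod{t^\theta},\qquad v(\xi_q)=v(u)=0.$$
The functional and these arrays have a common level at most $(2e\theta)^P$.

*Proof.* Rename $t^{1/e}$ as $t$ and $e\theta$ as $\theta$, so that the level is $1$. Swap binary values so that $v(W(1))=0$, and put $W'(y_E)=t^{\theta|E|}W(y_E)$. If a tenth of the sets failed, we could apply Lemma C.2 to $W'$ and that family. It therefore suffices to prove the conclusion for a set $B$ satisfying (4) and (5).

**The algebra.** Write $[a_1,\dots,a_m;C]=W'(y_{E\cup C}\prod_ix_{i,a_i})$ modulo $t^\Lambda$. By (5), an entry $a_i=q\notin C$ can be replaced by $0$ while adding $q$ to $C$. In particular, when $C=\emptyset$, any entry can be exchanged with a zero entry. So $[a_1,\dots,a_{m-1},0;\emptyset]$ is symmetric in $a_1,\dots,a_{m-1}$.

Let $\Gamma_g$ be the module of level-$1$ integral functionals on $X_g$. Form the commutative algebra
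$$\mathcal S=\mathcal O[z_0,\,z_q:q\in B]\otimes\bigotimes_g(\mathcal O\oplus\Gamma_g),\qquad\Gamma_g^2=0.$$
Define an $\mathcal O$-linear map $\omega:\mathcal S\to\mathcal O/(t^\Lambda)$ by
$$\omega(z_{a_1}\cdots z_{a_{m-1}}\chi_1\cdots\chi_{h+3})=(\chi_1\otimes\dots\otimes\chi_{h+3})[a_1,\dots,a_{m-1},0;\emptyset]$$
for $\chi_g\in\Gamma_g$, and by zero in all other multidegrees. Let $\mathcal A=\mathcal S/\{x:\omega(x\mathcal S)=0\}$. Functionals that annihilate $W'$ vanish in $\mathcal A$, so
$$\dim_{\mathbb C}\mathcal A\le\Lambda\,m^{h+1}(2^h+1)^{h+3}.$$

Call a functional $\beta=(\beta_C)_{C\subseteq B}$ on $B\cup\{X_g\}$, with $\beta_C\in\Gamma_g$, a *relation* if $\beta W'\equiv0\pmod{t^\Lambda}$. Every relation satisfies
$$\sum_{C\subseteq B}z_0^{h-|C|}\Big(\prod_{q\in C}z_q\Big)\beta_C=0\quad\text{in }\mathcal A.\tag{7}$$
Indeed, multiply by a monomial of complementary multidegree and apply $\omega$. Place the $h$ displayed factors in the first $h$ slots, and use (5) to move them into $C$. The result is an integral combination of entries of $\beta W'$.

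**The approximate point.** Let $\chi_1,\dots,\chi_{h+3}$ select an entry witnessing (4). The elements $\varphi_g=t^{(h+1)\theta}z_0^h\chi_g$ then have nonzero product. Apply Lemma A.3 to the $h+2$ elements $t,z_0,z_q$. We obtain $g$, $e'$, $\mu$ and series $\zeta_t,\zeta_0,\zeta_q$ with
$$\zeta_t^{(h+1)\theta}\,\zeta_0^h\,\mu(\chi_g)\not\equiv0\pmod{\epsilon^{e'}}.\tag{8}$$
Since $t$ is nilpotent in $\mathcal A$, the order $e''$ of $\zeta_t$ satisfies $1\le e''<e'$. Setting $t=\zeta_t$ identifies $\mathbb C((\epsilon))$ with $\mathbb C((t^{1/e''}))$.

Lift the values of $\mu$ on the coordinate functionals of $X_g$ to a vector $u'$, and put $p=\bigotimes_q(\zeta_0,\zeta_q)\otimes u'$. By (7), relations annihilate $p$ modulo $\epsilon^{e'}$. Rescale $p$ to valuation $0$. By (8), relations now annihilate it modulo $t^{(h+1)\theta}$.

Choose an $\mathcal O$-basis $(b_i)$ in which the slices of $W'$ on $B\cup\{X_g\}$ span $\bigoplus_it^{\sigma_i}\mathcal Ob_i$, allowing $\sigma_i=\infty$. The coordinate functionals with $\sigma_i\ge\Lambda$ are relations. Deleting those coordinates of $p$ therefore gives a contraction of $W'$ of cost $\Lambda$, congruent to $p$ modulo $t^{(h+1)\theta}$.

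Undo the scaling on $B$. The error still has valuation at least $\theta$, and $p$ becomes a product array with valuation in $[-h\theta,0]$. Multiplying by a nonnegative power of $t$ normalizes it. The level bound follows from the bounds on $e'$ and $\dim\mathcal A$. ∎

### C.3 Comparing two slices

We return to $f$. A *block* is a set of its indices. For a block $q$, let $\pi_q$ denote a complex linear map from arrays on $q$ to $\mathbb C^2$. For a list $B$ of disjoint blocks, put $\pi_B=\bigotimes_{q\in B}\pi_q$.

Fix $\pi_B$, a precision $\theta$, and $\xi=\bigotimes_{q\in B}\xi_q$ with $v(\xi_q)=0$. An integral array $u$ on a set $A$ disjoint from $B$ is *anchored* if $\xi\otimes u$ is congruent modulo $t^\theta$ to an element of $\mathbb K\otimes\pi_BV_{B\cup A}$. Integral contractions of anchored arrays are anchored.

Let $B$ and $U$ each consist of $h$ blocks, all disjoint. Call $(B,U)$ *rigid* if, for generic $\pi_B$,
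$$\det{}^{\otimes h}(\pi_Uu,\pi_Uu')\equiv0\pmod{t^\theta}\tag{9}$$
for all $\xi$, $\theta$, $\pi_U$ and all anchored arrays $u,u'$ on $U$. Here $\det$ is the alternating bilinear form on $\mathbb C^2$.

**Lemma C.4.** Of the $\binom{2h}h$ splits of $2h$ disjoint blocks into $B$ and $U$, at most $\rho^2$ are not rigid.

*Proof.* Let $G$ be the union of the blocks. Treat the maps $\pi_q$, together with bilinear forms $c_q$ on $\mathbb C^2$, as indeterminates. Each split defines a bilinear form on $V_G$:
$$\beta_U=\bigotimes_{q\in U}\det(\pi_q\cdot,\pi_q\cdot)\otimes\bigotimes_{q\in B}c_q(\pi_q\cdot,\pi_q\cdot).$$
These forms lie in a space of dimension at most $\rho^2$. So all but $\rho^2$ of them satisfy an identity $p\,\beta_U=\sum_{U'\ne U}p_{U'}\beta_{U'}$, with polynomial coefficients and $p\ne0$.

For such a split, fix $\pi_B$ so that $p$ remains a nonzero polynomial. Evaluate the identity on elements witnessing that $u$ and $u'$ are anchored. Every $U'\ne U$ contains some $q\in B$, and $\det(\xi_q,\xi_q)=0$. So the right side vanishes modulo $t^\theta$. Hence
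$$\prod_{q\in B}c_q(\xi_q,\xi_q)\cdot\det{}^{\otimes h}(\pi_Uu,\pi_Uu')\equiv0\pmod{t^\theta}$$
on a dense set of the remaining complex parameters. Each coefficient in $t$ is a polynomial in those parameters, so this holds for all of them. Choose each $c_q(\xi_q,\xi_q)$ to have valuation $0$. ∎

### C.4 Finding a contraction of small tensor rank

**Proposition C.5.** There are $K^*=\mathrm{poly}(h)$ and $H=n\,2^{\mathrm{poly}(h)}$ such that the following holds when $n\ge(K^*+1)N$. There are disjoint sets $S_1,\dots,S_{K^*}$ of equal size at least $n/(4K^*)$, not covering $[n]$, with this property. Whenever complex functionals $\phi_j$ on $S_j$ satisfy $(\bigotimes_j\phi_j)f\ne0$, some $V_{S_j}$ contains an array of tensor rank at most $H$ on which $\phi_j$ is nonzero.

*Proof.* Set
$$K=11h^2,\quad\theta_2=8K,\quad\theta_1=K+(P+1)\theta_2,\quad K'=K+P\theta_1,\quad K^*=(h+3)K',$$
and let $b=\lfloor n/((K^*+1)N)\rfloor$. A *test* in a set is a list of $h$ disjoint $b$-subsets of it.

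**Step 1: the sets.** Choose $N$ reference blocks of size $b$ and sets $S_j$ of size $Nb$, all disjoint, uniformly at random. Call a set $B$ of $h$ reference blocks *good* if, in every $S_j$, at least nine tenths of the tests $U$ make $(B,U)$ rigid.

By Lemma C.4 and Markov's inequality, a random $B$ fails to be good with probability at most $10K^*\rho^22^{-h}\le1/2$. Fix the sets so that at least half of the $B$ are good. This choice does not depend on the $\phi_j$.

**Step 2: an anchored array.** Fix the unused indices so that $(\bigotimes_j\phi_j)f$ stays nonzero. Apply generic maps $\pi_q$ to the reference blocks. On $S_j$, apply the map $x\mapsto(\phi_j(x),tx)$. Group the $S_j$ into $h+3$ indices, each made of $K'$ sets. The resulting array has valuation $0$.

Lemma C.3 with precision $\theta_1$ gives a good $B$ and a contraction $w\equiv\xi\otimes u$. Normalize each $\xi_q$ to have an entry $1$, and take $u$ to be the corresponding slice of $w$.

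An entry of $u$ that uses the component $tx$ in $j$ of the sets has valuation at least $j-P\theta_1$. So an entry of valuation $0$ uses the $\phi$-component in at least $K$ sets, which we rename $S_1,\dots,S_K$. Fix the other sets as in that entry, and keep the component $tx$ on these $K$ sets.

We obtain $u_0\in\mathbb K\otimes V_{S_1\cup\dots\cup S_K}$, of level $2^{\mathrm{poly}(h)}$. It is anchored with precision $\theta_1$, and
$$v\big((\phi_1\otimes\dots\otimes\phi_K)u_0\big)=K.$$

**Step 3: annihilating functionals.** Fix $i\le K$ and generic maps $\pi_q$ for all $b$-subsets $q$ of $S_i$. We claim that at least eight tenths of the tests $U$ in $S_i$ admit functionals
$$g_q=\det(\pi_q\cdot,\xi'_q),\qquad v(\xi'_q)=0,\qquad q\in U,$$
of common level $2^{\mathrm{poly}(h)}$, whose tensor product annihilates every anchored array on $U$ modulo $t^{\theta_2}$.

Take a slice $u^*$ of $u_0$ on $S_i$ with $v(u^*)\le K$. Partition $S_i$ randomly into $N$ blocks of size $b$, and apply their maps $\pi_q$ to $t^{-v(u^*)}u^*$. By genericity, the result has valuation $0$. Apply Lemma C.3 with precision $\theta_2$ and trivial further indices.

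For more than nine tenths of the tests, this gives an integral contraction $u'$ of $u^*$ with
$$t^{-c}\pi_Uu'\equiv\textstyle\bigotimes_q\xi'_q\pmod{t^{\theta_2}},\qquad c=v(u^*)+P\theta_2\le\theta_1-\theta_2.$$
If $(B,U)$ is also rigid, (9) proves the claim.

**Step 4: a descent.** We remove $S_1,S_2,\dots$ in turn. Before round $i$, we hold an integral contraction $u$ of $u_0$ onto $S_i\cup\dots\cup S_K$. Put
$$x=(\phi_{i+1}\otimes\dots\otimes\phi_K)u,\qquad s=v(\phi_i(x)).$$
Initially $s=K$, and always $0\le v(x)\le s$.

Define a random cut as follows. Independently in each remaining set, choose a uniform test $(q_1,\dots,q_h)$ and a uniform $a\in\{1,\dots,h-1\}$. Put $q_1,\dots,q_a$ on the row side and the rest of the set on the column side. Let $\Phi(u)$ be the expected value of $\lambda_{\theta_2}$ of this flattening.

Let $o$ be an assignment attaining $v(x)$, and put $\hat x=x/x(o)$. Call $q\subseteq S_i$ *detached* if all $2\times2$ minors of the flattening of $\hat x$ along $q$ vanish modulo $t^3$. There are three cases.

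*Case 1: $v(x)<s-2$.* Fix $S_i$ to $o$. Then $s$ drops by more than $2$, and $\Phi$ does not increase.

*Case 2: $v(x)\ge s-2$, and less than a fraction $1/(4h)$ of the $b$-subsets of $S_i$ is detached.* Choose the generic maps in Step 3 so that $\pi_q\hat x$ has a minor of valuation below $3$ whenever $q$ is not detached. For such $q$ we have $v(g_q\hat x)<3$, because $g_q\hat x$ is a row of an invertible integral transform of $\pi_q\hat x$.

Call a test *useful* if Step 3 applies to it and it has no detached block. More than half of the tests are useful.

For each useful test and each of its blocks $q$, form a *successor* of $u$: apply $g_q$, and fix the rest of $S_i$ so as to attain $v(g_qx)$. Fixing all of $S_i$ to $o$ gives one more successor. Each successor raises $s$ by less than $3$. We pass to one with the least potential $\Phi^*$, and claim that
$$\Phi(u)\ge\Big(1+\frac1{2h}\Big)\Phi^*.\tag{10}$$

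Fix a useful test and the cuts in the later sets. Let $\mathcal C_a$ be the column module of $u$ modulo $t^{\theta_2}$ with $q_1,\dots,q_a$ on the row side, all taken at a common level. Then $g_{q_a}$ maps $\mathcal C_a$ into $\mathcal C_{a-1}$. By Step 3, the composite $\mathcal C_h\to\mathcal C_0$ is zero. So $\dim g_{q_h}\mathcal C_h$ is at most the total dimension of the kernels of the other maps. That is,
$$\sum_{a=1}^h\dim g_{q_a}\mathcal C_a\le\sum_{a=1}^{h-1}\dim\mathcal C_a.$$

The $a$-th module on the left is the column module of a flattening of $g_{q_a}u$. That matrix contains the flattening of a successor as a submatrix. Now average over the later cuts. Conditional on a useful test, the expectation defining $\Phi(u)$ is at least $\frac h{h-1}\Phi^*$. Conditional on any test, it is at least $\Phi^*$, by the successor that fixes $o$. This proves (10).

*Case 3: neither case applies.* We stop.

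We must stop within $K$ rounds. Throughout, $s\le4K=\theta_2/2$, so $\theta_2/2\le\Phi\le\rho\theta_2$. By (10), Case 2 occurs at most $2h\log(2\rho)\le2h^2$ times. Since $s\ge0$, Case 1 occurs at most $(K+6h^2)/2$ times. The total is at most $K/2+5h^2<K$.

Each round multiplies the level by at most $2^{\mathrm{poly}(h)}$, because Step 3 is always applied to $u_0$. So the final level is $e=2^{\mathrm{poly}(h)}$.

**Step 5: extracting a coefficient.** A set $q$ is detached exactly when, for all assignments $a$,
$$\hat x(a)\equiv\hat x(a_q,o)\,\hat x(o,a_{S_i\setminus q})\pmod{t^3}.$$
Applying this identity for two sets shows that the detached sets form a Boolean algebra. Moreover, $\hat x$ factorizes modulo $t^3$ over its atoms. Let $E$ be the union of the atoms with more than one element.

We claim that $|E|\le8N^2h$. This is clear if $b<8Nh$. Otherwise, a larger $E$ would contain $2Nh$ disjoint pairs, each inside an atom. Reveal a random $b$-subset one pair at a time. Each pair is split with conditional probability at least $1/(2N)$. So the subset is detached with probability at most $\exp(-h)<1/(4h)$, contradicting Case 3.

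Since $v(x)+3\ge s+1$, we have
$$x(a)\equiv x(a_E,o)\prod_{j\in S_i\setminus E}\hat x(a_j,o)\pmod{t^{s+1}}.$$
Expand the first factor in complex bases of the spaces $V_{\{j\}}$, $j\in E$. This gives at most $\rho^{|E|}$ products with integral coefficients.

Truncate every factor above $t^s$. Each product becomes a polynomial in $t^{1/e}$ of degree at most $(n+1)es$, all of whose values are product arrays. By interpolation, the coefficient of $t^s$ in $x$ has tensor rank at most
$$\rho^{|E|}\big((n+1)es+1\big)\le H.$$
This coefficient lies in $V_{S_i}$, and $\phi_i$ is nonzero on it by the definition of $s$. ∎

### C.5 The recursion

*Proof of Thm. C.1.* Let $R(n')$ be the largest tensor rank of an array with $n'\le n$ indices and all ranks at most $\rho$. Put $n_0=(K^*+1)N$, and use the value of $H$ for $n$. We prove by induction that
$$R(n')\le\overline R(n'):=\rho^{n_0}(2K^*\rho H)^{4K^*\ln n'}.$$
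For $n'<n_0$, this follows from $R(n')\le\rho^{n'}$.

Otherwise, take the sets from Prop. C.5. Let $\Pi_j$ be a projection from the arrays on $S_j$ onto the span of the elements of $V_{S_j}$ of tensor rank at most $H$. Every coordinate of $1-\Pi_j$ vanishes on those elements. So Prop. C.5 gives $\big(\bigotimes_j(1-\Pi_j)\big)f=0$, that is,
$$f=\sum_{\emptyset\ne J\subseteq[K^*]}(-1)^{|J|+1}\Big(\bigotimes_{j\in J}\Pi_j\Big)f.$$

The image of $\Pi_j$ has a basis of at most $\rho$ arrays of tensor rank at most $H$. Expand the term for $J$ in these bases. Its coefficients are contractions of $f$ onto at most $n'(1-|J|/(4K^*))$ indices. By induction, each has tensor rank at most $\overline R(n')(2K^*\rho H)^{-|J|}$. Therefore
$$R(n')\le\overline R(n')\Big[\Big(1+\frac1{2K^*}\Big)^{K^*}-1\Big]\le\overline R(n').$$
Finally, $\log\overline R(n)\le\mathrm{poly}(h)\log^2(2n)$. ∎

## D Implied Compatibility

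*Proof of Thm. 4.2.* Let $\mathcal P$ be the set of pairs that defines $\tau$. Consider weights $x_e\ge0$ on $\mathcal P$ such that each cut of $\mathcal T$ separates total weight at most $1$. Choose them with the largest total $\tau^*$, which is at least $1$. By linear programming duality, $\tau^*$ is the fractional covering number. The greedy covering bound (Lovász, 1975) gives $\tau\le(1+2\ln n)\tau^*$.

Select each pair independently with probability $x_e/4$. Then discard every selected pair that meets another selected pair. Singletons are cuts, so the weight at each variable is at most $1$. The remaining matching therefore has expected size at least $\tau^*/8$.

The number $Z$ of selected pairs separated by a given cut satisfies $\mathbb E\,2^Z\le\exp(1/4)<2$. Put $\lambda=\lceil\log(32mn^2)\rceil$. There are at most $2mn$ cuts, so the probability that some cut has $Z\ge\lambda$ is at most $1/(8n)$. That event contributes at most $1/16$ to the expected size. Hence there is a matching $M\subseteq\mathcal P$ with $|M|\ge\tau^*/16$ of which every cut of $\mathcal T$ separates fewer than $\lambda$ pairs.

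On binary variables, let $f=\prod_{\{i,j\}\in M}\mathbf 1[x_i=x_j]$. On any vtree of $\mathcal T$, use one unit for each node and each assignment to the pairs it separates. That unit sums over the values of the pairs joining the two children. This is a deterministic circuit with nonnegative weights and size $O(n4^\lambda)=O(m^2n^5)$.

Any cut that separates all of $M$ has rank $2^{|M|}$. In the first row of Tab. 1, the cut of $T$ that defines $\mathcal P$ does so, and Prop. 2.4 applies. In the second row, take any such cut and note that each term of a mixture has rank at most one. ∎

*Proof of Thm. 4.3.* By Prop. 2.4, every cut of $\mathcal T$ has rank at most $s$. If some of these cuts separate all pairs in $\mathcal P_Y$, then $Y$ is a union of their cells. Thm. 3.1(a) and Prop. 2.4 give the first row. If they separate all pairs, their cells are singletons, and Thm. 3.1(b) gives the second row. ∎

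*Proof of Cor. 4.4.* The cuts of one vtree are nested or disjoint, so $k_j$ of them create at most $k_j+1$ cells. Separating all pairs with $\tau=\sum_jk_j$ cuts therefore requires
$$n\le\prod_j(k_j+1)\le(1+\tau/m)^m.$$

Conversely, label the variables by distinct $m$-digit numbers in base $\lceil n^{1/m}\rceil$. Let the $j$-th vtree have a node for each nonempty class of variables with the same $j$-th digit. All but one class from each vtree suffice to separate all pairs.

Finally, $n^{1/m}$ is polylogarithmic exactly when $m=\Omega(\log n/\log\log n)$, and more than $\lceil\log n\rceil$ vtrees are never needed. Thms. 4.2 and 4.3 give the threshold. ∎
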